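# Strong Interference in Gaussian Networks with Independent Transmitters

Claude

*Autonomous unpublished manuscript*

## An Exact Capacity Condition That Is Tight to Within a Constant Factor for Most Phases

***Abstract:*** **A network has strong interference if its capacity region is achieved when every receiver decodes every message it hears. We study this regime for complex Gaussian networks with constant gains and input covariance constraints. The numbers of nodes and antennas and the receivers' demands are arbitrary, but each message is known to only one transmitter. We define an explicit index $\rho$ that does not depend on the phases of the links. Apart from a null set of networks with tied rate constraints, we prove two statements. If $\rho\le1$, decoding all messages achieves the capacity region exactly. If $\rho>L/\varepsilon^2$, it is strictly suboptimal outside a set of link phases of probability $\varepsilon$. The constant $L$ is exponential in the number of interferers, but independent of gains, powers and antennas. The outer bound uses side information that looks like a Gaussian measurement of an interferer and yet reveals almost nothing about its message. For every $K\ge4$, we obtain the capacity region of an open set of fully connected $K$-user interference channels with two antennas per receiver, in which the $K$-user sum constraint is essential. We also obtain the sum capacity of an open set of fully connected single-antenna channels, where it involves a $(K-1)$-user constraint.**

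# I. INTRODUCTION

When is it optimal to decode all interference? For the two-user Classical Interference Channel (CIC), the first answer was Carleial's very strong interference condition [2]. Sato [3] and Han and Kobayashi [4] then showed that, in the Gaussian case, it suffices for each cross link to be at least as strong as the direct link of the same transmitter. Costa and El Gamal [5] treated discrete channels, and two-user multi-antenna versions appear in [6], [7]. The generalization to three or more users is listed as an open problem in [8, Ch. 6].

Farsani [1] gave this problem an operational form for arbitrary networks, which we adopt, and derived general sufficient conditions [1, Th. 11]. They compare two receivers under every *joint* distribution of the interfering inputs. In a fully connected Gaussian CIC, they therefore require that every combination of interfering inputs that vanishes at a given receiver also vanish at a second one. If the receiver has more interferers than antennas, this confines the gains to a null set.

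Other exact results for interference decoding have related restrictions. The sum-capacity theorems in [9], [10] need algebraic structure in the gain matrix. In [11]–[13], the binding constraints involve at most two users. On the other side, lattice codes can outperform the decoding of individual interferers [14], [15]. These results do not locate the boundary of the strong interference regime when receivers have more interferers than antennas.

We locate this boundary to within a constant factor, for most link phases, in Gaussian networks whose transmitters share no messages. Section III defines the index and states the main theorem. For a CIC with single-antenna transmitters, the condition is a successive cancellation test. Each interferer must attain at least the signal-to-noise ratio of its own link while the remaining interferers act as noise. That noise is evaluated at *fictitious powers* determined by the total received covariance. With one interferer, the test is Sato's condition.

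Section IV.A proves sufficiency. If the interfering codewords are far from Gaussian, the receiver loses output entropy. If they are close to Gaussian, they can be treated as noise while the interferers are decoded in turn. Polyanskiy and Wu [16] used Talagrand's inequality [17] to replace a nearly Gaussian interferer by a Gaussian one, and our argument builds on their idea. Their error is of the order of the square root of the entropy loss, which suffices at a corner point. Lemma 1 makes the error *linear* in that loss, so the two cancel along an entire face of the rate region.

Section IV.B proves necessity by superimposing short binary signals on Gaussian codewords. Discrete alignment with minimum-distance estimates [18], outage sets of gains [19], and mixed discrete and Gaussian inputs [20] are established tools. The new step is to extract a suitable alignment direction from any large failure of the cancellation test.

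Section V gives the two open sets of channels described in the abstract. To our knowledge, they are the first open sets of fully connected Gaussian CICs on which a constraint containing more interferers than receive antennas is proved to be both essential and exact.

# II. PRELIMINARIES

Logarithms are natural, and $*$ denotes conjugate transpose. There are $K$ transmitters, and receiver $j$ observes

$$Y_j=\sum_{i=1}^K\mathbf H_{ji}X_i+Z_j,\qquad Z_j\sim\mathcal{CN}(0,I). \tag{1}$$

The matrices $\mathbf H_{ji}$ are fixed and known to all nodes, and the noise is independent over time. Transmitter $i$ is *connected* to receiver $j$ if $\mathbf H_{ji}\ne0$. A length-$n$ code must satisfy

$$\frac1n\sum_{t=1}^n\mathbb E[X_{i,t}X_{i,t}^*]\preceq I. \tag{2}$$

Any other covariance constraint can be absorbed into the gains. For one antenna, (2) is the usual power constraint.

Messages are independent and uniform. Every transmitter has at least one message, and no message is known to two transmitters. Each message is wanted by a nonempty set of receivers, all connected to its transmitter. This covers CICs, X-networks, interfering broadcast and multiple-access channels, and multicast demands.

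We write $M_i$ for the tuple of messages at transmitter $i$, $R_i$ for their total rate, and $R(S)=\sum_{i\in S}R_i$. The capacity region under vanishing average error probability is $\mathcal C$.

***Definition 1:*** *A* constraint *is a pair $c=(j,S)$, where $S$ is a nonempty set of transmitters connected to receiver $j$. Put*

$$\Sigma_c=I+\sum_{i\in S}\mathbf H_{ji}\mathbf H_{ji}^*,\qquad C_c=\log\det\Sigma_c,\qquad \mathbf A_{c,i}=\Sigma_c^{-1/2}\mathbf H_{ji}. \tag{3}$$

*The* interferers *of $c$ are the members of $S$ having a message that $j$ does not want. They form a set $U_c$ of size $m_c$.*

Decoding all connected messages achieves the compound multiple-access region

$$\mathfrak R_{dec}=\{\text{nonnegative rates}:\ R(S)\le C_c\ \text{ for all } c=(j,S)\}. \tag{4}$$

Following [1, Def. 4], the network has *strong interference* if $\mathcal C=\mathfrak R_{dec}$.

***Definition 2:*** *A constraint is* essential *if some nonnegative rate vector violates it and no other constraint. The network has* no ties *if $C_{(j,S)}\ne C_{(r,S)}$ whenever $j\ne r$ and both constraints exist.*

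For any connectivity pattern, almost every network has no ties. Distinct constraints then define distinct hyperplanes. Since $\mathfrak R_{dec}$ has nonempty interior, it is defined by nonnegativity and the essential constraints alone.

## ➢ Two Lemmas

Talagrand's inequality [17] states that a real random vector with law $P$ can be coupled to a standard Gaussian vector with mean squared distance at most $2D(P\|\mathcal N(0,I))$. By scaling, the bound for a complex vector and $\mathcal{CN}(0,I)$ is $D(P\|\mathcal{CN}(0,I))$.

***Lemma 1)*** *Let $M$ be a finite random variable and $X$ a complex vector that is a function of $M$. Suppose that $N$ is independent of $M$ and $D(P_{X+N}\|\mathcal{CN}(0,I))\le\Delta$. For every $\tau>0$ there is a vector $W\sim\mathcal{CN}(0,I)$, jointly distributed with $M$, such that*

$$G=\frac{X}{\sqrt{1+\tau}}+W\qquad\text{satisfies}\qquad I(M;G)\le\frac{\Delta}{\tau}. \tag{5}$$

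*Proof of Lemma 1)* By Talagrand's inequality, we can generate $W_0\sim\mathcal{CN}(0,I)$ from $X+N$ so that $E=X+N-W_0$ has $\mathbb E\|E\|^2\le\Delta$. Let $W_1\sim\mathcal{CN}(0,\tau I)$ be independent of everything else, and set $W=(W_1-W_0)/\sqrt{1+\tau}$. Then $W\sim\mathcal{CN}(0,I)$ and $\sqrt{1+\tau}\,G=E+W_1-N$. Hence

$$I(M;G)\overset{(a)}{\le}I(M;E+W_1|N)\overset{(b)}{\le}I(E;E+W_1)\overset{(c)}{\le}\frac{\mathbb E\|E\|^2}{\tau}.$$

Here (a) uses the independence of $M$ and $N$, and (b) uses the Markov chain $(M,N)\to E\to E+W_1$. Step (c) follows from the Gaussian capacity bound and $\log(1+x)\le x$. ■

***Remark 1)*** The noise $W$ depends on $M$, which is why $G$ can be nearly independent of $M$. This dependence is harmless when $G$ is used to decode a *different* transmitter.

***Lemma 2)*** *Let $\Phi,\Psi_1,\dots,\Psi_p$ be linear maps on a complex Euclidean space, and let $a>0$. Suppose that for each $l$ there is a vector $v^{(l)}$ with $\|\Psi_lv^{(l)}\|=1$ and $\|\Phi v^{(l)}\|^2\le a$. Then some $v$ satisfies $\|\Psi_lv\|\ge1$ for all $l$ and $\|\Phi v\|^2\le8p^2a$.*

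*Proof of Lemma 2)* Let $u=\sum_lg_lv^{(l)}$ with independent $g_l\sim\mathcal{CN}(0,1)$. The component of $\Psi_lu$ along $\Psi_lv^{(l)}$ is a circular Gaussian of variance at least one. Thus $\Pr\{\|\Psi_lu\|^2<1/(2p)\}\le1/(2p)$.

Also $\mathbb E\|\Phi u\|^2\le pa$, so $\Pr\{\|\Phi u\|^2>4pa\}\le1/4$. Some outcome avoids all these events. Take $v=\sqrt{2p}\,u$ for that outcome. ■

# III. A GENERAL CONDITION FOR STRONG INTERFERENCE

***Definition 3:*** *Fix a constraint $c=(j,S)$, matrices $\mathbf B_i$ for $i\in U_c$, and a level $\theta\ge0$. Let $k\in T\subseteq U_c$. Transmitter $k$ is* removable from $T$ *if each of its messages not wanted by $j$ is wanted by some receiver $r$ for which*

$$\|\mathbf H_{rk}v_k\|^2\le\theta\left(\Big\|\sum_{i\in T}\mathbf H_{ji}v_i\Big\|^2+\sum_{i\in T\setminus\{k\}}\|\mathbf B_iv_i\|^2\right)\quad\text{for all }(v_i)_{i\in T}. \tag{6}$$

*The constraint is* resolvable at level $\theta$ *if every nonempty $T\subseteq U_c$ contains a removable transmitter.*

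*The* index *$\rho(c)$ is the least such level for the choice $\mathbf B_i=\mathbf A_{c,i}/\sqrt{m_c}$. It is $0$ if $U_c=\emptyset$, and $\infty$ if no level works. The index $\rho$ of a network without ties is the largest index of an essential constraint.*

Condition (6) says that one explicit matrix is positive semidefinite. A transmitter removable from $T$ is removable from every subset of $T$ that contains it. Resolvability can therefore be checked by removing transmitters greedily.

Consider a CIC with single-antenna transmitters, whose gains are vectors $h_{ji}$. Put $q_i=1/\|\mathbf B_i\|^2$. Minimizing the right side of (6) over the $v_i$ with $i\ne k$ shows that the least level is

$$\max_{\emptyset\ne T\subseteq U_c}\ \min_{k\in T}\ \frac{\|h_{kk}\|^2}{h_{jk}^*\Big(I+\sum_{i\in T\setminus\{k\}}q_i\,h_{ji}h_{ji}^*\Big)^{-1}h_{jk}}. \tag{7}$$

The denominator is the SINR of user $k$ when the other members of $T$ have the fictitious powers $q_i$. For the index,

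$$q_i=\frac{m_c}{h_{ji}^*\Sigma_c^{-1}h_{ji}}, \tag{8}$$

which is $m_c$ times the largest $q$ satisfying $q\,h_{ji}h_{ji}^*\preceq\Sigma_c$.

By *link phases* we mean replacing each $\mathbf H_{ji}$ by $e^{\mathrm i\phi_{ji}}\mathbf H_{ji}$. Probabilities refer to independent uniform phases. This operation preserves every $C_c$. It also preserves every $\rho(c)$, because the phases in (6) can be absorbed into the $v_i$.

***Theorem 1)*** **The Strong Interference Regime to Within a Constant Factor**

*Consider a network as in Section II, with no ties and index $\rho$. Suppose that each constraint has at most $m\ge1$ interferers and each message is wanted by at most $d$ receivers. Put $L=50\,m^7d^4\,18^m$.*

1. *If $\rho\le1$, then $\mathcal C=\mathfrak R_{dec}$ for all link phases.*
2. *If $0<\varepsilon<1$ and $\rho>L/\varepsilon^2$, then $\mathcal C$ strictly contains $\mathfrak R_{dec}$ outside a set of link phases of probability at most $\varepsilon$.*

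The two parts are proved in Subsections IV.A and IV.B, respectively.

***Remarks 2:***

1. For a CIC constraint with a single interferer $k$, the condition $\rho(c)\le1$ reads $\mathbf H_{kk}^*\mathbf H_{kk}\preceq\mathbf H_{jk}^*\mathbf H_{jk}$. This is the two-user condition of [3], [4], [6].
2. Since $L$ does not depend on the gains, the theorem is sharp on the scale of SNR exponents. Suppose that $\rho=P^{a+o(1)}$ along a family of networks of fixed size without ties. If $a<0$, the networks have strong interference for all large $P$. If $a>0$, they fail to have it with probability tending to one.
3. Exceptional phases cannot be excluded. The three-user channels of [1, Eq. (200)] have strong interference at every power, although their index grows with a common transmit power.

# IV. GENERAL GAUSSIAN NETWORKS

## IV.A) A Unified Outer Bound

We prove a bound for weighted sums of constraints. It allows the entropy loss at one receiver to pay for side information at another.

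***Theorem 2)*** *Let $\mathcal F$ be a family of constraints $c=(j,S_c)$ with weights $w_c>0$, and put*

$$\tau=\frac{\sum_{c\in\mathcal F}w_c\max(m_c-1,0)}{\min_{c\in\mathcal F}w_c}. \tag{9}$$

*For each transmitter $i$ occurring in $\mathcal F$, choose a reference constraint $c(i)\in\mathcal F$ that contains it, and set $\mathbf B_i=\mathbf A_{c(i),i}/\sqrt{1+\tau}$. If every $c\in\mathcal F$ is resolvable at level one with these matrices, then all achievable rates satisfy*

$$\sum_{c\in\mathcal F}w_cR(S_c)\le\sum_{c\in\mathcal F}w_cC_c. \tag{10}$$

*Proof of Theorem 2)* Take a sequence of codes with vanishing error probability. Subtracting the mean of each codebook preserves decodability and (2), so assume that the inputs have zero mean. Matrices act on length-$n$ sequences letter by letter.

*Step 1: The entropy loss.* For $c=(j,S)$, define

$$\Delta_c=nC_c-I(M_S;Y_j^n|M_{S^c}),\qquad \bar Y_c=\sum_{i\in S}\mathbf A_{c,i}X_i^n+\Sigma_c^{-1/2}Z_j^n.$$

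Let $\ell$ be the complex dimension of $\bar Y_c$. Then $\Delta_c=\ell\log(\pi e)-h(\bar Y_c)$. Independence of the inputs and (2) give $\mathbb E\|\bar Y_c\|^2\le\ell$. Therefore

$$0\le D(P_{\bar Y_c}\|\mathcal{CN}(0,I))=\ell\log\pi+\mathbb E\|\bar Y_c\|^2-h(\bar Y_c)\le\Delta_c. \tag{11}$$

Write $\Delta=\max_{c\in\mathcal F}\Delta_c$.

*Step 2: The side information.* Suppose that $\tau>0$. The vector $\bar Y_{c(i)}$ is the sum of $\mathbf A_{c(i),i}X_i^n$ and a vector independent of $M_i$. Lemma 1 and (11) thus give a joint law of $(M_i,W_i)$ for which

$$G_i=\mathbf B_iX_i^n+W_i,\qquad W_i\sim\mathcal{CN}(0,I),\qquad I(M_i;G_i)\le\Delta/\tau. \tag{12}$$

Generate each $W_i$ from $M_i$ according to this law, using fresh randomness. The pairs $(M_i,W_i)$ are then mutually independent, and independent of the channel noise.

If $\tau=0$, every $m_c$ is at most one. No side information is then used below, and the terms containing $\Delta/\tau$ are absent.

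*Step 3: Decoding the interferers.* Fix $c=(j,S)\in\mathcal F$, and write $U=U_c$ and

$$V=\sum_{i\in U}\mathbf H_{ji}X_i^n+Z_j^n.$$

Receiver $j$ wants all messages of the transmitters in $S\setminus U$. Fano's inequality gives

$$nR(S)\le nC_c-\Delta_c+H(M_U|V)+o(n). \tag{13}$$

If $U\ne\emptyset$, order it as $k_1,\dots,k_{m_c}$ so that $k_l$ is removable from $T_l=\{k_l,\dots,k_{m_c}\}$. Let $G=(G_{k_2},\dots,G_{k_{m_c}})$. We claim that

$$H(M_{k_l}|V,G,M_{k_1},\dots,M_{k_{l-1}})=o(n). \tag{14}$$

Write $k=k_l$ and $T=T_l$. It suffices to treat each message $M$ of transmitter $k$ separately. If $j$ wants $M$, then $H(M|V)=H(M|Y_j^n,M_{U^c})=o(n)$. Otherwise, choose $r$ as in (6) and define

$$\Phi v=\Big(\sum_{i\in T}\mathbf H_{ji}v_i,\ (\mathbf B_iv_i)_{i\in T\setminus\{k\}}\Big).$$

By (6), the map $\Gamma:\Phi v\mapsto\mathbf H_{rk}v_k$ is well defined and has norm at most one. Extend it by zero on the orthogonal complement of the range of $\Phi$.

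From the conditioning variables in (14), one can form

$$\Phi X_T^n+\Xi,\qquad \Xi=\big(Z_j^n,(W_i)_{i\in T\setminus\{k\}}\big).$$

The vector $\Xi$ is standard Gaussian and independent of $M_k$. Applying $\Gamma$ gives $\mathbf H_{rk}X_k^n+\Gamma\Xi$, whose noise has covariance $\Gamma\Gamma^*\preceq I$ per letter. Add independent Gaussian noise of covariance $I-\Gamma\Gamma^*$. The result has the same joint law with $M_k$ as $\mathbf H_{rk}X_k^n+Z_r^n$. Since receiver $r$ decodes $M$,

$$H(M|\mathbf H_{rk}X_k^n+Z_r^n)=H\big(M|Y_r^n,(M_i)_{i\ne k}\big)=o(n).$$

This proves (14).

*Step 4: Paying for the side information.* We have

$$H(M_U|V)=H(M_U|V,G)+I(M_U;G|V)\overset{(a)}{\le}o(n)+I(M_U;G)\overset{(b)}{\le}o(n)+(m_c-1)\frac{\Delta}{\tau}.$$

Here (a) uses (14) and the Markov chain $G\to M_U\to V$. Step (b) uses (12) and the independence of the pairs $(M_i,G_i)$.

Insert this bound into (13), multiply by $w_c$, and sum. By (9),

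$$n\sum_cw_c\big(R(S_c)-C_c\big)\le-\sum_cw_c\Delta_c+\Big(\min_cw_c\Big)\Delta+o(n)\le o(n).$$

The last inequality holds because every $\Delta_c$ is nonnegative and one of them equals $\Delta$. ■

***Corollary 1)*** *If $\rho(c)\le1$ for $c=(j,S)$, then all achievable rates satisfy $R(S)\le C_c$.*

*Proof of Corollary 1)* Apply Theorem 2 with $\mathcal F=\{c\}$. If $m_c\ge1$, then $1+\tau=m_c$. If $m_c=0$, there is no condition to check. ■

Applying Corollary 1 to each essential constraint proves part 1 of Theorem 1.

***Remarks 3:***

1. Theorem 2 also holds for real channels, with $C_c=\frac12\log\det\Sigma_c$. In Lemma 1, the transport bound doubles and bound (c) halves. The examples of Section V therefore remain valid over the reals, as in the model of [1].
2. Total power constraints $\operatorname{tr}Q_i\le1$ on the input covariances $Q_i$ can be treated similarly. Suppose that, at each receiver, the constraint containing all connected transmitters has index at most one. Run the proof with $I+\sum_{i\in S}\mathbf H_{ji}Q_i\mathbf H_{ji}^*$ in place of $\Sigma_c$, using the covariances of the code. Shrinking $S$ or the $Q_i$ only increases $\|\mathbf B_iv_i\|$, so every constraint is resolvable. The capacity region is then the union of the compound multiple-access regions over the admissible $Q_i$.

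## IV.B) A Random Coding Scheme

We now show that a large index allows the interferers to exceed an essential constraint.

*Proof of Theorem 1, part 2)* Let $c=(j,S)$ be essential with $\rho(c)>L/\varepsilon^2$. Since $L$ increases with $m$, we may take $m=m_c$. Put $\theta=L/\varepsilon^2$, $p=md$ and $\mathbf A_i=\mathbf A_{c,i}$. Fix the phases at receiver $j$ and absorb them into its gains.

*Step 1: An alignment direction.* There is a nonempty $T\subseteq U_c$ with no removable transmitter at level $\theta$. Each $k\in T$ thus has a message, not wanted by $j$, for which (6) fails at every receiver $r$ that wants it. Select one such message for each $k$, and call the resulting pairs $(k,r)$ *relevant*. There are at most $p$ relevant pairs, and $r\ne j$ in all of them.

For $v=(v_i)_{i\in T}$, write

$$\mathbf Hv=\sum_{i\in T}\mathbf H_{ji}v_i,\qquad J(v)=\|\mathbf Hv\|^2+\sum_{i\in T}\|\mathbf A_iv_i\|^2.$$

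For each relevant pair, the failure of (6) gives a vector $v$ with

$$\|\mathbf H_{rk}v_k\|=1,\qquad \|\mathbf Hv\|^2+\frac1m\sum_{i\in T\setminus\{k\}}\|\mathbf A_iv_i\|^2<\frac1\theta.$$

Now $\mathbf A_kv_k=\Sigma_c^{-1/2}\mathbf Hv-\sum_{i\ne k}\mathbf A_iv_i$ and $\Sigma_c\succeq I$. The Cauchy–Schwarz inequality gives $\|\mathbf A_kv_k\|^2\le(1+m(m-1))/\theta$. Hence $J(v)\le(m^2+1)/\theta\le2m^2/\theta$.

Lemma 2 yields a single vector $v$ with

$$\|\mathbf H_{rk}v_k\|\ge1\ \text{ for all relevant }(k,r),\qquad J(v)\le16p^2m^2/\theta. \tag{15}$$

This vector does not depend on the phases at receivers other than $j$.

*Step 2: Separation at the intended receivers.* Put $t=\varepsilon/(p\,3^{m-1})<1$. Call the phases *good* if

$$\Big\|\sum_{i\in T}\xi_i\,e^{\mathrm i\phi_{ri}}\mathbf H_{ri}v_i\Big\|\ge t \tag{16}$$

for every relevant $(k,r)$ and every $\xi\in\{-1,0,1\}^T$ with $\xi_k=1$.

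Fix all phases except $\phi_{rk}$, and project the vector in (16) onto the direction of $\mathbf H_{rk}v_k$. By (15), failure of (16) confines $e^{\mathrm i\phi_{rk}}$ to a disc of radius at most $t$. Such a disc meets the unit circle in an arc of length at most $2\arcsin t\le\pi t$. The phases therefore fail to be good with probability at most $p\,3^{m-1}t/2\le\varepsilon$.

From now on, fix good phases and absorb them into the gains.

*Step 3: The binary signals.* Let $b=(b_i)_{i\in T}$ consist of independent uniform signs. Put $\alpha^2=6m/t^2$ and

$$V_r=\alpha\sum_{i\in T}b_i\mathbf H_{ri}v_i+Z_r.$$

By (15) and the value of $L$,

$$\alpha^2J(v)\le\frac{96\,m^3p^4\,9^{m-1}}{L}<\frac{2^{-m}}4. \tag{17}$$

Let $(k,r)$ be relevant. By (16), two sign vectors that differ at $k$ give noiseless outputs at receiver $r$ at distance at least $2\alpha t$. Nearest-neighbor detection thus recovers $b_k$ with error probability at most $2^me^{-\alpha^2t^2}=2^me^{-6m}$. The binary entropy of $x$ is at most $2\sqrt x$, so Fano's inequality gives

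$$H(b_k|V_r)\le\eta\triangleq2\cdot2^{m/2}e^{-3m},\qquad m\eta\le\frac{2^{-m}}2. \tag{18}$$

The last inequality follows from $4m\le7^m\le(e^3/2^{3/2})^m$.

Receiver $j$, in contrast, can hardly distinguish the two constant sign vectors. The event that all signs agree has probability $2^{1-|T|}$. Given this event, $V_j=\pm\alpha\mathbf Hv+Z_j$ carries at most $\alpha^2\|\mathbf Hv\|^2$ nats about the sign. Conditioning on whether the event occurs, we get

$$H(b|V_j)\ge2^{1-|T|}\big(\log2-\alpha^2\|\mathbf Hv\|^2\big)\ge2^{-m}-\alpha^2\|\mathbf Hv\|^2. \tag{19}$$

*Step 4: Encoding.* Take a rate vector that violates only $c$. Set its rates outside $S$ to zero, and scale it down to a vector $R^\circ$ with $R^\circ(S)=C_c$. Then $R^\circ$ satisfies every other constraint strictly. Transmitters outside $S$ stay silent.

For small $\delta>0$, mark a fraction $\delta$ of the time slots. Each $i\in S$ uses an i.i.d. Gaussian codebook over all slots. Its symbols $\tilde X_i$ have covariance $I-\delta\alpha^2v_iv_i^*$ if $i\in T$, and $I$ otherwise.

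In the marked slots, each $i\in T$ adds $\alpha b_iv_i$. The sign sequence is a word of an independent uniform binary codebook, and it carries an additional part of the message selected in Step 1. The average covariance is $I$. As usual, an arbitrarily small power reduction enforces (2) for a fixed code.

*Step 5: Decoding.* Each receiver first decodes all its connected Gaussian codewords jointly, treating the binary signals as noise. For $c'=(r,S')$ with $S'\subseteq S$, let $I_\delta(c')$ be the time average of $I(\tilde X_{S'};Y_r|\tilde X_{S\setminus S'})$. By the multiple-access coding theorem [8, Ch. 4], decoding succeeds if the Gaussian codebook rates sum to less than $I_\delta(c')$ over each such $S'$.

The unmarked slots alone show that $\liminf_{\delta\to0}I_\delta(c')\ge C_{c'}$. For $c$ itself, a marked slot gives

$$I(\tilde X_S;Y_j)=I(\tilde X_S,b;Y_j)-I(b;Y_j|\tilde X_S)\ge I(\tilde X_S;Y_j|b)-I(b;V_j).$$

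The term $I(\tilde X_S;Y_j|b)$ equals the mutual information in an unmarked slot, namely

$$\log\det\Big(\Sigma_c-\delta\alpha^2\sum_{i\in T}\mathbf H_{ji}v_iv_i^*\mathbf H_{ji}^*\Big)=C_c-\delta\alpha^2\sum_{i\in T}\|\mathbf A_iv_i\|^2-O(\delta^2).$$

Consequently $I_\delta(c)\ge C_\delta$, where

$$C_\delta=C_c-\delta\Big(\alpha^2\sum_{i\in T}\|\mathbf A_iv_i\|^2+|T|\log2-H(b|V_j)\Big)-O(\delta^2).$$

The other constraints have slack at $R^\circ$. For small $\delta$, the Gaussian codebooks can therefore operate arbitrarily close to the rates $(C_\delta/C_c)R^\circ$.

Receiver $r$ then subtracts the Gaussian codewords and is left with $V_r$ in the marked slots. It decodes each binary codeword it wants, treating the others as noise. By (18), each $k\in T$ gains a rate arbitrarily close to $\delta(\log2-\eta)$. Thus $\mathcal C$ contains a point with

$$\begin{aligned}
R(S)&=C_\delta+\delta|T|(\log2-\eta)\\
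&\overset{(a)}{\ge}C_c+\delta\big(2^{-m}-\alpha^2J(v)-m\eta\big)-O(\delta^2)\\
&\overset{(b)}{\ge}C_c+\delta\,2^{-m-2}-O(\delta^2),
\end{aligned}$$

where (a) uses (19), and (b) uses (17) and (18). For small $\delta$, this point lies outside $\mathfrak R_{dec}$. ■

# V. EXAMPLES

Both examples are CICs with single-antenna transmitters, with users numbered from $0$. We describe a partially connected channel and then complete it as follows.

***Observation 1:*** Replace each zero link by a vector $h$ with $\log(1+\|h\|^2)>\sum_i\log(1+\|h_{ii}\|^2)$. Every constraint involving a new link is strictly implied by the single-user constraints. The other constraints keep their values $C_c$ and their levels (7). These quantities are continuous in the gains, so strict inequalities among them persist on an open set of fully connected channels.

## V.A) Two Receive Antennas: The Capacity Region

***Theorem 3)*** *For every $K\ge4$, there is a nonempty open set of fully connected $K$-user CICs, with one antenna per transmitter and two per receiver, on which $\mathcal C=\mathfrak R_{dec}$ and a constraint containing all $K$ users is essential.*

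*Proof of Theorem 3)* Let $m=K-1$, $s\ge1$, $\beta\ge2K^2s$ and $a>0$. Consider

$$Y_0=\begin{bmatrix}a\\0\end{bmatrix}X_0+\sum_{k=1}^m\begin{bmatrix}\beta^{k/2}\\1\end{bmatrix}X_k+Z_0,\qquad Y_k=\begin{bmatrix}\sqrt s\\0\end{bmatrix}X_k+Z_k\quad(1\le k\le m). \tag{20}$$

We use the inequality $h^*\Sigma^{-1}h\ge|h_l|^2/\Sigma_{ll}$, valid for positive definite $\Sigma$ and either coordinate $l$. For any constraint at receiver $0$, the second coordinate and (8) give $q_i\le m(m+1)<K^2$.

Let $k$ be the largest member of $T$. The first coordinate bounds the denominator of (7) below by

$$\frac{\beta^k}{1+K^2\sum_{i=1}^{k-1}\beta^i}>\frac{\beta}{2K^2}\ge s.$$

All indices are therefore less than one. Corollary 1 gives $\mathcal C=\mathfrak R_{dec}$ for every $a$.

Let $c$ be the constraint at receiver $0$ that contains all users. Choose $x$ with $\log(1+m)/m<x<\log2$. Set $R_k=x$ for $k\ge1$, and $R_0=C_c-mx$. As $a\to\infty$, for $S\subseteq\{1,\dots,m\}$,

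$$C_{(0,S\cup\{0\})}=\log a^2+\log(1+|S|)+o(1).$$

If $|S|=l<m$, the slack in this constraint tends to

$$(m-l)x-\log\frac{1+m}{1+l}\ge(m-l)\Big(x-\frac{\log(1+m)}m\Big)>0,$$

by concavity of the logarithm. The constraints without user $0$ also have slack, because $C_{(0,S)}>|S|\log\beta$ and $x<\log(1+s)$.

For large $a$, only $c$ is tight at this point, so $c$ is essential. Observation 1 completes the proof. ■

***Remarks 4:***

1. Almost no channel in this open set satisfies [1, Th. 11]. Receiver $0$ has at least three interferers and only two antennas, so some nonzero input vector $v$ vanishes there. The correlated input $\pm v$ violates [1, Eq. (222)] unless $v$ also vanishes at another receiver.
2. The second antenna in (20) is what makes the interferers pay for being non-Gaussian. If it is deleted, the $K$-user constraint remains essential for large $a$, but its index is at least $sma^2/\beta^m$. In this topology all phases can be absorbed at the nodes. The proof in Subsection IV.B then shows that decoding all messages is strictly suboptimal for large $a$.

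## V.B) One Antenna: The Sum Capacity

***Theorem 4)*** *Let $K\ge4$, and put $m=K-2$ and $z=K-1$. On a nonempty open set of fully connected single-antenna $K$-user CICs, the sum capacity equals*

$$\frac1{m+1}\left[m\log\Big(1+\sum_{i=0}^m|h_{0i}|^2\Big)+\sum_{k=1}^m\log\big(1+|h_{kk}|^2+|h_{kz}|^2\big)+\log\big(1+|h_{zz}|^2+|h_{z0}|^2\big)\right]. \tag{21}$$

*It is achieved by decoding all messages, and the $(K-1)$-user constraint in the first term is essential.*

*Proof of Theorem 4)* Let $\mathcal F$ consist of

$$c_0=(0,\{0,\dots,m\}),\qquad c_k=(k,\{k,z\})\quad(1\le k\le m),\qquad c_z=(z,\{0,z\}).$$

Give $c_0$ weight $m$ and the others weight one. Every user has total weight $m+1$, so (10) bounds the sum rate by (21). Also $1+\tau=m^2-m+1\le m^2$.

Let $\sigma=1/(2m)$ and $\beta=6m^2$. Choose positive $x<\log(1+\sigma)$ and $y<\log2$, close enough to these limits that $y>mx$ and $\gamma\triangleq e^{x+y}-1-\sigma>1$. For $1\le k\le m$, set

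$$|h_{00}|^2=a^2,\quad|h_{0k}|^2=\beta^k,\quad|h_{kk}|^2=\sigma,\quad|h_{kz}|^2=\gamma,\quad|h_{zz}|^2=1.$$

Define the rates $R_k=x$, $R_z=y$ and $R_0=C_{c_0}-mx$. Finally, set $|h_{z0}|^2=e^{R_0+y}-2$, and let all other links be zero. As $a\to\infty$, we have $|h_{z0}|^2/a^2\to e^{y-mx}>1$. We take $a$ large.

*Achievability.* These rates meet every constraint in $\mathcal F$ with equality. The remaining constraints hold strictly:

- At receivers $1,\dots,m$ and $z$, we have $x<\log(1+\sigma)$, $y<\log2<\log(1+\gamma)$, and $R_0<\log(1+a^2)<\log(1+|h_{z0}|^2)$.
- At receiver $0$, a proper subset containing user $0$ has rate at most $C_{c_0}-x$, while its bound is $C_{c_0}-o(1)$.
- At receiver $0$, a subset without user $0$ has rate at most $mx<\log2<\log(1+\beta)$.

*Converse.* Each of $c_1,\dots,c_m,c_z$ has one interferer, and is resolvable at a level below one because $\gamma>1$ and $|h_{z0}|^2>a^2$.

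For $c_0$, use the references $c(k)=c_k$; those of users $0$ and $z$ are immaterial. The fictitious powers are $q_k=(1+\tau)e^{x+y}/\sigma<3m^2/\sigma$. If $k$ is the largest member of $T$, the ratio in (7) is at most

$$\frac{\sigma+3m^2\sum_{i=1}^{k-1}\beta^i}{\beta^k}<\frac{6m^2}{\beta}=1.$$

Theorem 2 now gives (21).

*Perturbation.* The $K$ equations $R(S_c)=C_c$, $c\in\mathcal F$, are linearly independent. Indeed, a homogeneous solution has $u_0=\dots=u_m=-u_z$ and $u_0+\dots+u_m=0$, and so is zero. Their solution therefore depends continuously on the gains. Since all other constraints have slack, each member of $\mathcal F$ is essential. Observation 1 completes the proof. ■

# CONCLUSION

For Gaussian networks without shared messages or tied constraints, one index decides whether decoding all messages is optimal, up to a constant factor and a small set of link phases. The outer bound uses the independence of the interferers, and so applies to open sets of channels with more interferers than receive antennas.

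The theorem does not decide indices between $1$ and $L$, and we have not optimized $L$. Networks with cooperating transmitters, such as the cognitive relay model of [1], are not covered. Neither are discrete memoryless networks.

# REFERENCES

[1] R. K. Farsani, "Fundamental limits of communications in interference networks—Part III: Information flow in strong interference regime," arXiv:1207.3035, 2012.

[2] A. B. Carleial, "A case where interference does not reduce capacity," *IEEE Trans. Inf. Theory*, vol. 21, pp. 569–570, 1975.

[3] H. Sato, "The capacity of the Gaussian interference channel under strong interference," *IEEE Trans. Inf. Theory*, vol. 27, pp. 786–788, 1981.

[4] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, pp. 49–60, 1981.

[5] M. H. M. Costa and A. El Gamal, "The capacity region of the discrete memoryless interference channel with strong interference," *IEEE Trans. Inf. Theory*, vol. 33, pp. 710–711, 1987.

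[6] X. Shang, B. Chen, G. Kramer, and H. V. Poor, "Capacity regions and sum-rate capacities of vector Gaussian interference channels," arXiv:0907.0472, 2009.

[7] X. Shang and H. V. Poor, "Capacity region of vector Gaussian interference channels with generally strong interference," arXiv:1108.1136, 2011.

[8] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[9] J. Jose and S. Vishwanath, "Sum capacity of K user Gaussian degraded interference channels," arXiv:1004.2104, 2010.

[10] D. Tuninetti, "K-user interference channels: General outer bound and sum-capacity for certain Gaussian channels," arXiv:1102.3235, 2011.

[11] A. Chaaban and A. Sezgin, "The capacity region of the 3-user Gaussian interference channel with mixed strong-very strong interference," arXiv:1010.4911, 2010.

[12] L. Zhou and W. Yu, "On the capacity of the K-user cyclic Gaussian interference channel," arXiv:1010.1044, 2010.

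[13] R. Chaluvadi, B. Madhuri, and S. Bhashyam, "Channel conditions for the optimality of interference decoding schemes for K-user Gaussian interference channels," arXiv:1901.05153, 2019.

[14] G. Bresler, A. Parekh, and D. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," arXiv:0809.3554, 2008.

[15] S. Sridharan, A. Jafarian, S. Vishwanath, and S. A. Jafar, "Capacity of symmetric K-user Gaussian very strong interference channels," arXiv:0808.2314, 2008.

[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," arXiv:1504.04419, 2015.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587–600, 1996.

[18] A. S. Motahari, S. Oveis Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," arXiv:0908.2282, 2009.

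[19] O. Ordentlich, U. Erez, and B. Nazer, "The approximate sum capacity of the symmetric Gaussian K-user interference channel," arXiv:1206.0197, 2012.

[20] A. Dytso, D. Tuninetti, and N. Devroye, "Interference as noise: Friend or foe?" arXiv:1506.02597, 2015.
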